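# The Best Invariant Error Rate in Covariate-Adjusted Tensor Classification with a Known Signal and Unknown Separable Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tensor discriminant analysis draws its strength from a separable covariance. We determine the error that can be reached when the sample is too small to estimate this covariance consistently. We consider two equally likely classes in the covariate-adjusted tensor normal model. The difference of the class means is known, while the baseline, the covariate effects and the covariance factors are unknown. No sparsity or eigenvalue condition is imposed.

For matrices with proportionally growing dimensions and a fixed sample size, we find the exact limiting worst-case error of the best invariant classifier, linear or not. The unknown covariance multiplies the squared signal-to-noise ratio by an explicit factor, whose reciprocal is a series in Chebyshev polynomials. The factor is $0.4307\ldots$ for square matrices and three residuals, and it vanishes at a sharp threshold. When it is positive, it is attained by refitting the maximum likelihood estimator with the test subject included. For tensors of any fixed order, we also find the exact limiting minimax error over all classifiers when the number of residual matrix slices diverges.

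**Key Words:** covariate adjustment; free probability; invariance; linear discriminant analysis; separable covariance; Temperley–Lieb diagrams.

## 1 Introduction

Imaging studies often classify a subject from a tensor and a few covariates. The CATCH model of Pan et al. (2019) regresses the tensor on the covariates and gives the residual a separable covariance, with one factor for each mode. Separability allows very small samples. Lemma 3 of that paper shows that a sample factor is invertible once the residuals supply more fibers than its dimension, which can happen with a handful of subjects. Such samples matter when a disease signature is carried to a new site, where the baseline, the covariate effects and the covariance must be learned again.

Invertibility says nothing about accuracy. We ask what the smallest attainable classification error is when the factors are arbitrary and cannot be estimated consistently.

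For an unstructured covariance in dimension $p$, estimated from $N$ residuals, the classical plug-in rule keeps a fraction $1-p/N$ of the squared signal-to-noise ratio (Reed et al., 1974; Raudys and Young, 2004). For separable covariances, the published theory that we know gives rates and existence thresholds.

- Pan et al. (2019), Min et al. (2023) and Chen et al. (2024) prove consistency or minimax rates for sparse or low-rank discriminant tensors, under conditions on the factors.
- Drton et al. (2021) and Derksen and Makam (2021) determine when the matrix normal maximum likelihood estimator (MLE) exists.
- Franks et al. (2026) and He and Cheng (2026) bound the error of the MLE without eigenvalue conditions. They need a sample size exceeding the existence threshold by at least an unspecified constant factor.

We make three contributions, all for a known mean difference and equally likely classes.

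First, for large matrices and a fixed sample size, we prove a lower bound for every classifier that is invariant under shifts of the regression coefficients and changes of row and column coordinates. The classifier may be nonlinear or discontinuous, and need not estimate a covariance.

Second, we show that a simple rule attains this bound throughout the range where the bound is below $1/2$. The optimal error is given by the explicit formula (4.1). Both results cover higher-order tensors whose remaining modes have fixed sizes and known factors.

Third, when the number of residual matrix slices diverges, we find the minimax error over all classifiers, for any fixed order and with every factor unknown. The fiber count of Pan et al. (2019) is then the sharp threshold for beating random guessing.

The lower bound rests on one observation. Gaussian integration by parts along the symmetry group produces statistics that are asymptotically independent of every invariant classifier. The usable information is the squared distance from the score to the span of these statistics. We compute it as the Green function of a birth-and-death chain.

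Section 2 presents the model, Section 3 the classifiers, and Section 4 the theorems. Section 5 discusses their limits. The Supplementary Materials contain the proofs and credit the tools used.

### 1.1 Notation

We follow the tensor notation of Pan et al. (2019). In particular, $[\![\mathbf A;\mathbf G_1,\ldots,\mathbf G_M]\!]$ is $\mathbf A$ multiplied by $\mathbf G_m$ along each mode $m$, $\mathbf A_{(1)}$ is the mode-1 matricization, and $TN$ is the tensor normal distribution. The dimensions are $p_1\ge\cdots\ge p_M\ge2$, with $M\ge2$. We write $\|\cdot\|$ for the operator norm of a matrix or operator and for the Euclidean norm of any other array. The standard normal distribution function is $\Phi$.

## 2 The Model

### 2.1 Assumptions

Subjects $1,\ldots,n$ are labelled and subject $0$ is to be classified. With $Y^i\in\{-1,1\}$ and $\mathbf U^i\in\mathbb R^q$,

$$\mathbf X^i=\boldsymbol\mu+\tfrac12Y^i\boldsymbol\delta+\boldsymbol\alpha\bar\times_{(M+1)}\mathbf U^i+\mathbf E^i,\qquad \mathbf E^i\overset{\text{iid}}{\sim}TN(0,\boldsymbol\Sigma_1,\ldots,\boldsymbol\Sigma_M).\tag{2.1}$$

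We condition on the covariates and the training labels. Given these, $Y^0$ is uniform and independent of the noise. The covariates therefore have only an indirect effect, as in Example 1 of Pan et al. (2019).

The classifier is given $\boldsymbol\delta$. It is not given $\boldsymbol\mu$, $\boldsymbol\alpha$, or, unless stated otherwise, the positive definite factors $\boldsymbol\Sigma_m$. Put $\Delta^2=\langle\boldsymbol\delta,[\![\boldsymbol\delta;\boldsymbol\Sigma_1^{-1},\ldots,\boldsymbol\Sigma_M^{-1}]\!]\rangle$.

### 2.2 Adjusting for the covariates

Let $\mathbf D$ have rows $(1,\mathbf U^{i\intercal})$, $1\le i\le n$, and assume it has full column rank. Set

$$N=n-q,\qquad \ell=(1,\mathbf U^{0\intercal})(\mathbf D^\intercal\mathbf D)^{-1}(1,\mathbf U^{0\intercal})^\intercal,\qquad \tau=\frac{\Delta}{2\sqrt{1+\ell}}.$$

Regress $\mathbf X^i-Y^i\boldsymbol\delta/2$ on $\mathbf D$ to obtain $\widehat{\boldsymbol\mu}$, $\widehat{\boldsymbol\alpha}$ and orthonormal residual contrasts $\mathbf R^2,\ldots,\mathbf R^N$. The adjusted test tensor is

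$$\mathbf R^1=(1+\ell)^{-1/2}\big(\mathbf X^0-\widehat{\boldsymbol\mu}-\widehat{\boldsymbol\alpha}\bar\times_{(M+1)}\mathbf U^0\big).$$

Given $Y^0$, these $N$ tensors are independent with the covariance in (2.1). The first has mean $Y^0\boldsymbol\delta/(2\sqrt{1+\ell})$ and the others have mean zero. With known factors, the best rule based on them has error $\Phi(-\tau)$.

Slicing along the first two modes gives $r=Np_3\cdots p_M$ matrices. After whitening by the true factors, they are

$$Y^0\theta_i+Z_i,\quad i=1,\ldots,r,\qquad \sum_i\|\theta_i\|_F^2=\tau^2,\tag{2.2}$$

where the $Z_i$ are independent standard normal $p_1\times p_2$ matrices.

### 2.3 Invariant classifiers

A classifier is a measurable function $\varphi\in[0,1]$ of $\boldsymbol\delta$ and the data, giving the probability of predicting $+1$. We call it *invariant* if it is unchanged by both of the following operations.

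1. Adding $\boldsymbol\mu'+\boldsymbol\alpha'\bar\times_{(M+1)}\mathbf U^i$ to every $\mathbf X^i$, for any $\boldsymbol\mu'$ and $\boldsymbol\alpha'$.
2. Multiplying $\boldsymbol\delta$ and every $\mathbf X^i$ along modes 1 and 2 by the same pair of invertible matrices.

The first requirement says that $\varphi$ depends on the tensors only through $\mathbf R^1,\ldots,\mathbf R^N$. We write $\mathcal R(\varphi)$ for the supremum of the error over all $\boldsymbol\delta$ and all unknown parameters with the given value of $\Delta$.

## 3 Estimation Procedure

Both of our classifiers predict

$$\widehat Y=\operatorname{sign}\big\langle\boldsymbol\delta,[\![\mathbf R^1;\widehat{\boldsymbol\Sigma}_1^{-1},\ldots,\widehat{\boldsymbol\Sigma}_M^{-1}]\!]\big\rangle.\tag{3.1}$$

The factors are estimated from all of $\mathbf R^1,\ldots,\mathbf R^N$, treated as if they had mean zero. Including the test point in the covariance estimate is familiar from adaptive detection (Kelly, 1986). If an estimate is undefined, we toss a coin.

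**Rule I.** When $\boldsymbol\Sigma_3,\ldots,\boldsymbol\Sigma_M$ are known, use them, and estimate $\boldsymbol\Sigma_1,\boldsymbol\Sigma_2$ by maximum likelihood. The MLE can be computed by the flip-flop algorithm (Dutilleul, 1999).

**Rule II.** When all factors are unknown, keep the first $p_2$ indices of mode 1, and let $\widehat{\boldsymbol\Sigma}_2,\ldots,\widehat{\boldsymbol\Sigma}_M$ come from the tensor normal MLE of these subtensors. Then use the full tensors to form

$$\widehat{\boldsymbol\Sigma}_1=\frac1{rp_2}\sum_{i=1}^N\mathbf R^i_{(1)}\big(\widehat{\boldsymbol\Sigma}_M\otimes\cdots\otimes\widehat{\boldsymbol\Sigma}_2\big)^{-1}\mathbf R^{i\intercal}_{(1)}.$$

## 4 Theory

We keep $M$ and $\tau>0$ fixed, and consider two regimes.

- **(C1)** The numbers $n,q,p_3,\ldots,p_M$ are fixed, $p_2\to\infty$, and $p_1/p_2\to\kappa<\infty$. If $M\ge3$, the factors $\boldsymbol\Sigma_3,\ldots,\boldsymbol\Sigma_M$ are known.
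- **(C2)** All factors are unknown, $r\to\infty$, and $p_1/(rp_2)\to\gamma_1\in[0,\infty]$.

Under (C1), let

$$\gamma=\lim\frac{p_1^2+p_2^2}{rp_1p_2}=\frac{\kappa+\kappa^{-1}}r.$$

Define the Chebyshev sequence $d_{-1}=0$, $d_0=1$, $d_{j+1}=rd_j-d_{j-1}$. For $\gamma<1$, define the efficiency $\mathcal E$ by

$$\boxed{\ \frac1{\mathcal E}=r\sum_{j=1}^\infty\frac{d_j^2-d_{j-1}^2}{d_jd_{j-1}\{1+r(1-\gamma)d_jd_{j-1}\}}\ }\tag{4.1}$$

The series converges geometrically. For $\gamma\ge1$, set $\mathcal E=0$.

**Theorem 1.** *Under (C1), every sequence of invariant classifiers satisfies*

$$\liminf\mathcal R(\varphi)\ge\Phi\big(-\tau\sqrt{\mathcal E}\big).$$

*In particular, if $\gamma\ge1$, no invariant classifier asymptotically beats random guessing in the worst case.*

**Theorem 2.** *Under (C1) with $\gamma<1$, Rule I is invariant and its error converges to $\Phi(-\tau\sqrt{\mathcal E})$. The convergence is uniform over $\boldsymbol\delta,\boldsymbol\mu,\boldsymbol\alpha$ and all positive definite factors with the given $\Delta$.*

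The best invariant error is therefore

$$\Phi\Big(-\frac\Delta2\sqrt{\frac{\mathcal E}{1+\ell}}\Big)+o(1).$$

Estimating the regression costs the factor $1/(1+\ell)$, and the unknown covariance costs the factor $\mathcal E$.

**Example 1.** Take square matrices and $r=3$. Then (4.1) becomes a series in consecutive Fibonacci numbers:

$$\frac1{\mathcal E}=3\Big(\frac1{1\cdot2}+\frac1{2\cdot3}+\frac1{3\cdot5}+\frac1{5\cdot8}+\cdots\Big),\qquad\mathcal E=0.4307\ldots$$

Here the training sample has only two residuals, from which the MLE is not even unique (Derksen and Makam, 2021). Rule I nevertheless keeps 43% of the squared signal-to-noise ratio, however ill-conditioned the factors are. For $r=2,4,5$ the efficiencies are $0$, about $0.558$, and about $0.638$.

The last theorem makes no invariance requirement.

**Theorem 3.** *(a) For all dimensions and sample sizes, every classifier satisfies*

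$$\mathcal R(\varphi)\ge\Phi\Big(-\tau\Big\{1-\frac{p_1-1}{rp_2}\Big\}_+^{1/2}\Big).$$

*(b) Under (C2), $\inf_\varphi\mathcal R(\varphi)\to\Phi\big(-\tau\sqrt{(1-\gamma_1)_+}\big)$. If $\gamma_1<1$, Rule II attains this limit uniformly over the parameters.*

Since $rp_2$ is the number of mode-1 fibers in the residuals, $\gamma_1<1$ is the asymptotic form of the fiber count discussed in Section 1.

## 5 Discussion

For fixed $r$ we have not determined the minimax error over non-invariant classifiers. When $\gamma<1$, our results place its efficiency between $\mathcal E$ and $1-\kappa/r$. The Hunt–Stein theorem does not apply to the general linear group, and the results of Gerard and Hoff (2015) suggest that non-invariant rules can do better than $\mathcal E$.

Theorem 2 remains valid if $\boldsymbol\delta$ is replaced by an independent estimate with Mahalanobis error $o_P(1)$. The data are then within $o_P(1)$ in total variation of the model in which that estimate is the truth. Learning $\boldsymbol\delta$ from the same few subjects is a different problem, which we do not treat.

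# Supplementary Materials

In Sections A–D, (C1) holds and $r\ge2$. The positive constants $c,C$ depend only on $r$ and $\kappa$.

## A Wick Polynomials

This section adapts standard free Wick calculus (Biane and Speicher, 1998; Guionnet et al., 2010).

Put $\nu=\sqrt{p_1p_2}$, $\rho_1=\kappa^{1/2}$, $\rho_2=\kappa^{-1/2}$ and $m'=3-m$. Then $p_m/\nu\to\rho_m$ and $\rho_1\rho_2=1$. Let

$$S_i=\nu^{-1/2}\begin{pmatrix}0&Z_i\\Z_i^\intercal&0\end{pmatrix},$$

and let $\Pi_1,\Pi_2$ project onto the two blocks. The $S_i$ are off-diagonal parts of scaled independent GOE matrices, so strong asymptotic freeness gives the following.

**Proposition A.1** (Voiculescu, 1991; Fan et al., 2021, Section 4.2). *There is a $C^*$-algebra with a faithful trace $\operatorname{Tr}$, generated by projections $\pi_1+\pi_2=1$ and self-adjoint $s_1,\ldots,s_r$ with $\pi_ms_i=s_i\pi_{m'}$, such that for every polynomial $P$, in probability,*

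$$\nu^{-1}\operatorname{tr}P(S,\Pi)\to\operatorname{Tr}P(s,\pi),\qquad\|P(S,\Pi)\|\to\|P(s,\pi)\|.$$

A word $w=w_1\cdots w_k$ in the letters $1,\ldots,r$ carries a starting mode $m$, and each letter switches the mode. Write $\varrho_t=\rho_m$ for even $t$ and $\varrho_t=\rho_{m'}$ for odd $t$. By Wick's formula, $\operatorname{Tr}(\pi_ms_{w_1}\cdots s_{w_k})$ is $\rho_m$ times a sum over noncrossing pairings of equal letters, in which a pair $t<t'$ has weight $\varrho_t$.

Define

$$W(w)=\pi_m\sum_{\mathcal I}\ \prod_{(t,t+1)\in\mathcal I}(-\varrho_t)\prod_{t\text{ not covered by }\mathcal I}s_{w_t},$$

where $\mathcal I$ ranges over sets of disjoint adjacent pairs of equal letters. Identify words with the standard basis of $\mathbb T_k=(\mathbb R^r)^{\otimes k}$ and extend $W$ linearly. In a product, each word starts in the mode where the previous one ends.

Let $\cup=\sum_ie_i\otimes e_i$. The *cap* $C_t:\mathbb T_k\to\mathbb T_{k-2}$ contracts positions $t$ and $t+1$. Its adjoint $C_t^*$ inserts $\cup$ there.

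**Lemma A.1.** *For nonempty words $w,w'$ with $|w|=k$,*

$$W(w)W(w')=W(ww')+\varrho_k1\{w_k=w'_1\}W(w_{<k})W(w'_{>1}).\tag{A.1}$$

*Distinct Wick polynomials are orthogonal for $\operatorname{Tr}$. The quantity $\operatorname{Tr}\{W(w)W(w)^*\}$ equals $\rho_m$ for even $k$ and $1$ for odd $k$. Moreover, $\|W(\zeta)\|\le C(k+1)\|\zeta\|$ for $\zeta\in\mathbb T_k$.*

**Proof of Lemma A.1.** Splitting the definition of $W(ww')$ according to whether a pair covers the junction gives (A.1).

For nonempty $w$, a noncrossing pairing appears in $\operatorname{Tr}W(w)$ once for each subset of its adjacent pairs, with alternating signs. It has at least one adjacent pair, so $\operatorname{Tr}W(w)=0$. Iterating (A.1) now gives the orthogonality relations.

The same iteration writes left multiplication by $W(\zeta)$ as a sum of $k+1$ maps, one for each number of contracted positions. Each has norm at most $C\|\zeta\|$ on $L^2(\operatorname{Tr})$, by Cauchy–Schwarz and because it sends different lengths to different lengths. Faithfulness of the trace gives the norm bound. □

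Consequently, the series $f=\sum_kW(f_k)$ with $\|f_k\|$ decaying faster than every power of $k$ form a $*$-algebra $\mathcal A$.

Let $\mathcal P_k\subset\mathbb T_{2k}$ be the span of the tensors obtained by placing $\cup$ on each pair of a noncrossing pairing. Call $f$ *planar* if its odd coefficients vanish and $f_{2k}\in\mathcal P_k$ for all $k$. By (A.1), planarity is preserved by products and by $f\mapsto\sum_is_ifs_i$.

Let $\xi=\pi_1\otimes\pi_1+\pi_2\otimes\pi_2$ in the bimodule $L^2\otimes L^2$. Define a derivation by $\mathcal Ls_i=\xi s_i$ and $\mathcal L\pi_m=0$.

**Lemma A.2.** *The derivation $\mathcal L$ extends to $\mathcal A$. For $0\le t\le k$, the Wick coefficient of $\mathcal Lf+f\xi$ with $t$ letters before $\xi$ and $k-t$ letters after it is*

$$f_k+\varrho_t^{-1}C_{t+1}f_{k+2}.\tag{A.2}$$

*If $g$ is planar, $g_0=0$, and $\mathcal Lg=g\xi f$ for some $f\in\mathcal A$, then $g=0$.*

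**Proof of Lemma A.2.** Differentiating the definition gives

$$\mathcal LW(w)=\sum_tW(w_{<t})\,\xi\,s_{w_t}W(w_{>t}).$$

Apply (A.1) to the last two factors to obtain (A.2). In particular, $\|\mathcal LW(\zeta)\|_2\le C(k+1)\|\zeta\|$, so $\mathcal L$ and its product rule extend by continuity.

For the last claim, suppose $g_0,\ldots,g_k$ vanish. Then (A.2) shows that every cap annihilates $g_{k+2}$. This tensor is thus orthogonal to all noncrossing pairings, and being planar it is zero. □

By (A.2), $\mathcal Lf=-f\xi$ is equivalent to the *cap relations*

$$C_{t+1}f_{k+2}=-\varrho_tf_k,\qquad0\le t\le k.\tag{A.3}$$

## B Solving the Cap Relations

A *path* of length $2k$ is a sequence $\omega=(h_0,\ldots,h_{2k})$ of nonnegative integers with steps $\pm1$ and $h_0=h_{2k}=0$. The next lemma is the known path basis for Temperley–Lieb diagrams (Di Francesco et al., 1997). We include a proof, using the expansion of Jones–Wenzl projections of Frenkel and Khovanov (1997).

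**Lemma B.1.** *The space $\mathcal P_k$ has an orthonormal basis $\{b_\omega\}$ indexed by paths, and concatenation of paths corresponds to the tensor product. If $h_{t+2}\ne h_t$, then $C_{t+1}b_\omega=0$. Otherwise*

$$C_{t+1}b_\omega=(d_{h_{t+1}}/d_{h_t})^{1/2}\,b_{\omega'},$$

*where $\omega'$ omits those two steps.*

**Proof of Lemma B.1.** Let $J_h$ project $\mathbb T_h$ orthogonally onto the common kernel of its caps. Define $D_h:\mathbb T_{h+1}\to\mathbb T_{h-1}$ by

$$D_h=(d_{h-1}d_h)^{-1/2}J_{h-1}\sum_{i=1}^h(-1)^{h-i}d_{i-1}C_i.$$

The product $C_iC_j^*$ equals $rI$ if $i=j$, equals $I$ if $|i-j|=1$, and is annihilated by $J_{h-1}$ otherwise. The recursion for $d_j$ then gives $D_hC_j^*=0$ for $j<h$, and $D_hC_h^*=(d_h/d_{h-1})^{1/2}J_{h-1}$. Hence

$$D_h=D_h(J_h\otimes I)=(d_{h-1}/d_h)^{1/2}C_h(J_h\otimes I),\qquad D_hD_h^*=J_{h-1},\qquad D_hJ_{h+1}=0.$$

Along a path, start from $B_0=1$. Put $B_{t+1}=J_{h+1}(B_t\otimes I)$ for an upward step from $h$, and $B_{t+1}=D_h(B_t\otimes I)$ for a downward step. Let $b_\omega=B_{2k}^*1$. The concatenation property is immediate.

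By induction $B_tB_t^*=J_{h_t}$, so $b_\omega$ is a unit vector. Different paths give orthogonal vectors, by $D_hJ_{h+1}=0$ at their first different step. Each intermediate $J_h$ is absorbed by the next operator, so $B_{2k}$ is a combination of products of caps and $b_\omega\in\mathcal P_k$. There are as many paths as noncrossing pairings, so we have a basis.

Finally, compose two successive steps from height $h$ with $C_{h+1}^*J_h$. Up-up gives zero, and up-down gives $(d_{h+1}/d_h)^{1/2}J_h$. A downward first step gives $(d_{h-1}/d_h)^{1/2}J_h$, which an upward step preserves and a downward step annihilates. □

Fix a starting mode $m$. Define $c_{-1}=0$ and $c_h+c_{h-1}=d_h\varrho_h$. For $z\in[0,1]$ and $h\ge0$, let $c_h(z)=c_h-(-1)^hzc_0$. Set

$$\chi_h(z)=\frac{c_{h-1}(z)}{\sqrt{d_{h-1}d_h}},\qquad\beta_k(z)=(-1)^k\sum_\omega\Big\{\prod_{\text{steps }h\to h-1}\chi_h(z)\Big\}b_\omega,\qquad\beta_k=\beta_k(0).$$

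Inserting a peak or a valley at height $h$ and then capping it multiplies a coefficient by $-c_h(z)/d_h$ or $-c_{h-1}(z)/d_h$, respectively. For $h\ge1$ these add up to $-\varrho_h$. For $h=0$ only the peak exists, and it gives $-(1-z)\varrho_0$. Therefore

$$C_{t+1}\beta_{k+1}(z)=-\varrho_t\big\{\beta_k(z)-z\,\beta_{t/2}(z)\otimes\beta_{k-t/2}(z)\big\},\tag{B.1}$$

where the tensor product is omitted for odd $t$. In particular, the $\beta_k$ solve the cap relations. For $\kappa=1$, their squared norms are the even moments of the free hyperspherical law of Banica et al. (2009), although we do not use this.

**Lemma B.2.** *(a) For $m=1$, we have $r\rho_2^2\sum_{k\ge1}\|\beta_k\|^2=1/\mathcal E$, where $1/0=\infty$.*

*(b) If $\gamma<1$, then for either starting mode, $0\le z<1$ and $k\ge1$,*

$$\|\beta_k(z)\|\le C(1-z)(1-c)^k.$$

*Moreover, $x(z)=1-z\sum_{k\ge0}\langle\beta_k,\beta_k(z)\rangle$ satisfies $c(1-z)\le x(z)\le1-z$.*

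**Proof of Lemma B.2.** Let $\lambda\ge1$ solve $\lambda+\lambda^{-1}=r$. Then $d_j/d_{j-1}$ decreases to $\lambda$, and $\gamma<1$ means $\kappa<\lambda$. Put

$$u_j=d_j\rho_m-d_{j-1}\rho_{m'},\qquad v_j=d_j\rho_{m'}-d_{j-1}\rho_m.$$

The identities $d_{2j}=d_j^2-d_{j-1}^2$, $d_{2j+1}=d_j(d_{j+1}-d_{j-1})$ and $d_j^2-1=d_{j-1}d_{j+1}$ give

$$c_{2j-1}=d_{j-1}v_j,\qquad c_{2j}=d_ju_j,\qquad c_{2j}-c_0=d_{j-1}u_{j+1}.\tag{B.2}$$

*Decay.* Suppose $\gamma<1$. By (B.2), $c_h(z)\asymp\lambda^h$ uniformly in $h\ge1$ and $z$. Let $\mathbf K$ be the symmetric matrix indexed by $0,1,\ldots$, with entries $\chi_h(z)$ between $h-1$ and $h$ and zeros elsewhere. Then $\|\beta_k(z)\|^2=(\mathbf K^{2k})_{00}$. For a finitely supported sequence $\psi_h=(d_h\varrho_h)^{1/2}g_h$,

$$\psi^\intercal(I-\mathbf K)\psi=zc_0g_0^2+\sum_{h\ge0}c_h(z)(g_h-g_{h+1})^2.$$

Writing $g_h=\sum_{i\ge h}(g_i-g_{i+1})$ and using Young's convolution inequality gives

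$$\sum_{h\ge1}\lambda^hg_h^2\le C\sum_{h\ge1}\lambda^h(g_h-g_{h+1})^2.$$

Also, $zg_0^2+(1-z)(g_0-g_1)^2\ge g_0^2/2-g_1^2$. The quadratic form is therefore at least $c\|\psi\|^2$. As $\mathbf K$ has nonnegative entries, $\|\mathbf K\|\le1-c$. Thus $\|\beta_k(z)\|\le(1-c)^{k-1}\chi_1(z)$, which is the stated bound.

*The Green function.* Consider the birth-and-death chain whose up and down probabilities at $h$ are proportional to $(c_h,c_{h-1})$ for even $h$, and to $(c_h(z),c_{h-1}(z))$ for odd $h$. The two transition probabilities across the edge $\{h-1,h\}$ have product $\chi_h(0)\chi_h(z)$. Hence $\sum_k\langle\beta_k,\beta_k(z)\rangle$ is the expected number of visits to zero, starting from zero. By the gambler's ruin formula it equals

$$\sum_{h\ge0}\prod_{i=1}^h\frac{\Pr(i\to i-1)}{\Pr(i\to i+1)}=\sum_{h\ge0}\frac{c_0}{\widehat c_h}\prod_{i<h}\Big(1-\frac{zc_0}{\widehat c_i}\Big),\tag{B.3}$$

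where $\widehat c_h=c_h$ for even $h$ and $\widehat c_h=c_h(z)$ for odd $h$. Telescoping gives $x(z)=\prod_{h\ge0}(1-zc_0/\widehat c_h)$. The first factor is $1-z$, and the product of the others lies in $[c,1]$ by (B.2). This proves (b).

At $z=0$, (B.3) gives $\sum_{k\ge1}\|\beta_k\|^2=c_0\sum_{h\ge1}c_h^{-1}$. For $m=1$, the left side of (a) is thus

$$r\sum_{j\ge1}\Big\{\frac1{d_{j-1}(d_j-\kappa d_{j-1})}+\frac1{d_j(\kappa d_j-d_{j-1})}\Big\}.$$

Combining the fractions and using $d_j^2+d_{j-1}^2=1+rd_jd_{j-1}$ gives (4.1).

*The case $\gamma\ge1$.* Let $m=1$. Suppose some $c_H\le0$, and take the first such $H$. Then $c_{H-1}/(d_H\varrho_H)\ge1$. The paths of height at most $H$ therefore contribute at least the Green function of a finite recurrent chain, which is infinite.

If instead all $c_h$ are positive, (B.2) forces $\kappa=\lambda$. Then $c_{2j-1}=\rho_2d_{j-1}\lambda^{-j}=O(j)$, and (B.3) diverges at $z=0$. □

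**Lemma B.3.** *Let $m=1$. Suppose that each of $f^{(1)},\ldots,f^{(r)}$ is a sequence of odd-length tensors satisfying (A.3). Put $g_k=\sum_if^{(i)}_{2k-1}\otimes e_i$. The orthogonal projection of $g_k$ onto $\mathcal P_k$ is $-\rho_2\langle g_1,\cup\rangle\beta_k$.*

**Proof of Lemma B.3.** For $k=1$, use $\langle\beta_1,\cup\rangle=-\rho_1$. A noncrossing pairing of at least four points has an adjacent pair that avoids the last point. The tensors $g_k$ and $\beta_k$ obey the same cap relation at that pair, so the claim follows by induction. □

**Lemma B.4.** *Suppose $\gamma<1$, and let $a_m=\sum_kW(\beta_k)$ with starting mode $m$. Then $c\pi_m\le a_m\le C\pi_m$. With $\Lambda=\sum_i\operatorname{Tr}(a_1s_ia_2s_i)>0$,*

$$\rho_ma_m\sum_is_ia_{m'}s_i=\Lambda\pi_m.\tag{B.4}$$

*The elements $f^{(i)}=(r/\Lambda)a_1s_ia_2$ satisfy*

$$\operatorname{Tr}(f^{(i)}s_j)=1\{i=j\},\qquad\operatorname{Tr}(f^{(i)}f^{(j)*})=1\{i=j\}/\mathcal E.\tag{B.5}$$

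**Proof of Lemma B.4.** Write $a=a_m$. Lemma B.2 gives $a\in\mathcal A$, and (B.1) gives $\mathcal La=-a\xi$. The reversed tensors satisfy the same cap relations, so $a=a^*$ by Lemma A.2.

Let $a(z)=\sum_kW(\beta_k(z))$ and $F=\pi_m-za(z)$. By (B.1), $\mathcal La(z)=-a(z)\xi F$. The planar element $g=aF-x(z)a(z)$ has constant term zero, and the product rule gives $\mathcal Lg=-g\xi F$. Hence $g=0$, and

$$\{x(z)\pi_m+za\}F=x(z)\pi_m.$$

Lemmas A.1 and B.2 give $\|F\|\le C(1-z)\le Cx(z)$. The self-adjoint element $x(z)\pi_m+za$ thus has a uniformly bounded inverse for $0\le z<1$. It is continuous in $z$ and equals $\pi_m$ at zero, so it is at least $c\pi_m$ throughout. Letting $z\to1$ gives $a\ge c\pi_m$.

Next, $y=\sum_is_ia_{m'}s_i$ satisfies $\mathcal Ly=\xi y$, so $\mathcal L(a_my)=0$. By Lemma A.2, $a_my$ is a multiple of $\pi_m$. Taking traces gives (B.4).

Finally, $\mathcal Lf^{(i)}=-f^{(i)}\xi$, so Lemma B.3 applies. By (A.1), the associated tensors $g_k$ lie in $\mathcal P_k$, and $\langle g_1,\cup\rangle=r$. Therefore $g_k=-r\rho_2\beta_k$. Planar tensors are invariant under rotations of $\mathbb R^r$, so both matrices in (B.5) are scalar. Their traces are $r$ and $r^2\rho_2^2\sum_{k\ge1}\|\beta_k\|^2=r/\mathcal E$. □

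## C Proof of Theorem 1

We use the integration-by-parts approach to normal approximation (Nourdin and Peccati, 2009), restricted to directions in which the classifier is constant.

Let $o_m$ be the first index of block $m$. Evaluate polynomials at $(S,\Pi)$, and write

$$[P]=\sqrt\nu\,P_{o_1o_2}.$$

By rotation invariance, entries indexed by $o_1,o_2$ are distributed as bilinear forms in independent uniform unit vectors of the two blocks. Also, $\|P\|$ has bounded moments of every order. It follows that $[P]$ has bounded moments, and that

$$\nu^{-1}\operatorname{tr}P\to\operatorname{Tr}P,\qquad P_{o_mo_m}\to\operatorname{Tr}(\pi_mP)/\rho_m$$

in every $L^s$ with $s<\infty$. For odd-length tensors starting in mode 1,

$$\mathrm E\{[W(\zeta)][W(\zeta')]\}\to\langle\zeta,\zeta'\rangle.\tag{C.1}$$

In this section, $o(1)$ means convergence to zero in $L^2$.

In $\bigoplus_{k\text{ odd}}\mathbb T_k$, let $\mathcal N$ be the linear span of

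$$w\otimes\cup\otimes w'+\varrho_{|w|}\,w\otimes w',\qquad|w|+|w'|\text{ odd}.\tag{C.2}$$

Its orthogonal complement consists of the square-summable solutions of (A.3).

**Lemma C.1.** *For each $\zeta\in\mathcal N$ there are a vector field $\mathcal D$ with polynomial coefficients and a variable $\epsilon=o(1)$ with the following properties. Suppose that $\varphi$ is bounded and measurable, and is unchanged by $Z_i\mapsto g_1Z_ig_2^\intercal$ whenever the invertible matrices $g_1,g_2$ fix the first coordinate vector. Then*

$$\mathrm E(\varphi\,\mathcal DG)=\mathrm E\{\varphi\,G\,([W(\zeta)]+\epsilon)\}\tag{C.3}$$

*for every smooth $G$ with polynomially bounded derivatives. Moreover, $\mathcal D[W(\zeta')]=\langle\zeta,\zeta'\rangle+o(1)$ for every odd-length tensor $\zeta'$.*

**Proof of Lemma C.1.** By linearity, take $\zeta$ as in (C.2). By transposition, which exchanges the roles of the two modes, assume that $k=|w|\ge1$. Put $P=W(w)$ and $Q=W(w')$, and let $l$ be the mode at their junction.

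For indices $a,b$ in block $l$, let $E_{ab}$ be the matrix unit and define $\partial_{ab}S_i=E_{ab}S_i+S_iE_{ba}$. If $b\ne o_l$, the corresponding flow preserves $\varphi$. Changing variables along this flow and differentiating the Gaussian density gives

$$\mathrm E(\varphi\,\partial_{ab}G)=\mathrm E(\varphi GH_{ab}),\qquad H=\nu\sum_iS_i^2-rp_{l'}I.$$

No derivative of $\varphi$ is taken. Define

$$F_{ab}=\nu^{-1}[PE_{ba}Q],\qquad\mathcal D=\sum_{a,\ b\ne o_l}F_{ab}\,\partial_{ab}.$$

To prove (C.3), we must show that

$$\sum_{a,\ b\ne o_l}(F_{ab}H_{ab}-\partial_{ab}F_{ab})=[W(\zeta)]+o(1).\tag{C.4}$$

First include the terms with $b=o_l$. Then $\sum F_{ab}H_{ab}=[PW(\cup)Q]+o(1)$. For the derivatives, use

$$\partial_{ab}W(w)=\sum_tW(w_{<t})(\partial_{ab}S_{w_t})W(w_{>t})$$

together with

$$\sum_{a,b}E_{ab}XE_{ba}=\operatorname{tr}(\Pi_lX)\Pi_l,\qquad\sum_{a,b}E_{ba}XE_{ba}=\Pi_lX^\intercal\Pi_l.$$

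Because of the factor $\nu^{-1}$, only the terms containing a trace survive.

A letter of $P$ produces the limiting trace $\operatorname{Tr}\{\pi_ls_{w_t}W(w_{>t})\}$. This equals one if $t=k-1$ and $w_{k-1}=w_k$, and zero otherwise. A letter of $Q$ produces $\operatorname{Tr}W(w'_{<t})=\rho_l1\{t=1\}$. Put $Q^\flat=s_{w'_1}W(w'_{>1})$, with $Q^\flat=0$ if $w'$ is empty. The full sum is then

$$\big[PW(\cup)Q-W(C_{k-1}w)Q-\rho_lPQ^\flat\big]+o(1),\tag{C.5}$$

where the middle term is omitted if $k=1$.

Now expand $W(w\otimes\cup\otimes w')$ according to which of its two junctions are covered by a pair. By (A.1), the four contributions are:

- neither junction: $PW(\cup)Q$;
- the left only: $-\rho_lPQ-W(C_{k-1}w)Q$;
- the right only: $-\rho_lPQ^\flat$;
- both: $\rho_l\{PQ-W(ww')\}$.

Adding these shows that (C.5) equals $[W(\zeta)]+o(1)$.

It remains to remove the terms with $b=o_l$. In these, the sum over $a$ produces a trace only when $Q$ is differentiated. They therefore add up to

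$$\sqrt\nu\,P_{o_1o_l}\{W(\cup)Q-\rho_lQ^\flat\}_{o_lo_2}+o(1)=\sqrt\nu\,W(w)_{o_1o_l}\,W(\cup\otimes w')_{o_lo_2}+o(1).$$

One of the two entries is a diagonal entry of a Wick polynomial of positive length, and tends to zero. The other is of order $\nu^{-1/2}$. This proves (C.4).

Finally, in $\mathcal D[W(\zeta')]$ the powers of $\nu$ cancel, and the sums over $a,b$ are matrix multiplications. The result is a fixed finite sum of products of entries of polynomials, all indexed by $o_1,o_2$. It therefore converges in $L^2$ to a constant. Taking $\varphi=1$ and $G=[W(\zeta')]$ in (C.3), and using (C.1), identifies the constant as $\langle\zeta,\zeta'\rangle$. □

**Proof of Theorem 1.** If $r=1$, append an independent noise matrix that the classifier ignores. Since $\mathcal E=0$ also for $r=2$, we may assume $r\ge2$.

Take $\boldsymbol\Sigma_1$ and $\boldsymbol\Sigma_2$ to be identity matrices. Choose $\boldsymbol\delta$ so that the only nonzero entry of $\theta$ in (2.2) is $(\theta_1)_{11}=\tau$. An invariant classifier then satisfies the hypothesis of Lemma C.1. With $\Xi=(Z_1)_{11}=[W(e_1)]$, its error is

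$$\tfrac12\mathrm E\{(1-\varphi(Z))e^{\tau\Xi-\tau^2/2}\}+\tfrac12\mathrm E\{\varphi(Z)e^{-\tau\Xi-\tau^2/2}\}.\tag{C.6}$$

We first show that $\operatorname{dist}(e_1,\mathcal N)^2\le\mathcal E$. Suppose $f\perp\mathcal N$ and $\langle f,e_1\rangle=1$. Obtain $f^{(i)}$ by exchanging the letters $1$ and $i$. In Lemma B.3 we then have $\langle g_1,\cup\rangle=r$ and $\|g_k\|^2=r\|f_{2k-1}\|^2$. Hence

$$\|f\|^2\ge r\rho_2^2\sum_{k\ge1}\|\beta_k\|^2=1/\mathcal E.$$

Hilbert space duality gives the claim. If $\mathcal E=0$, no such $f$ exists and the distance is zero.

Fix $\eta>0$. Projecting $e_1$ onto a large finite-dimensional subspace of $\mathcal N$ gives $\zeta\in\mathcal N$ with

$$\zeta\perp e_1-\zeta,\qquad\sigma^2:=\|e_1-\zeta\|^2\le\mathcal E+\eta.$$

Put $T=[W(\zeta)]$ and $R=\Xi-T$. Lemma C.1 gives $\mathcal DT=1-\sigma^2+o(1)$ and $\mathcal DR=o(1)$.

Pass to a subsequence along which (C.6) tends to its lower limit and $(\varphi,R,T)$ converges in distribution. Use the same letters for the limit. Applying (C.3) with $G=\exp(\mathrm iuR+\mathrm ivT)$ shows that $\psi(u,v)=\mathrm E(\varphi e^{\mathrm iuR+\mathrm ivT})$ satisfies

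$$\partial_v\psi=-(1-\sigma^2)v\psi,\qquad\text{so}\qquad\psi(u,v)=\psi(u,0)e^{-(1-\sigma^2)v^2/2}.$$

The same holds with $1$ in place of $\varphi$. Thus $T\sim N(0,1-\sigma^2)$ is independent of $R$, and $\mathrm E(\varphi\mid R,T)$ is a function $\bar\varphi(R)$. Since $R+T$ is standard normal, $R\sim N(0,\sigma^2)$.

The variables $e^{\pm\tau\Xi}$ are uniformly integrable, so (C.6) converges to

$$\tfrac12\mathrm E\{(1-\bar\varphi(R))e^{\tau R-\tau^2\sigma^2/2}\}+\tfrac12\mathrm E\{\bar\varphi(R)e^{-\tau R-\tau^2\sigma^2/2}\}.$$

By the Neyman–Pearson lemma this is at least $\Phi(-\tau\sigma)$. Let $\eta\to0$. □

## D Technical Lemmas for the Proof of Theorem 2

We show that the series of Lemma B.4 approximates the MLE. The use of expansion to control a scaling problem follows Kwok et al. (2021) and Franks and Moitra (2020). We rely on the following known results.

**Proposition D.1.**

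*(a) If $p_1^2+p_2^2<rp_1p_2$, the centered matrix normal MLE from $r$ observations exists and is unique almost surely (Derksen and Makam, 2021, Theorem 1.2).*

*(b) For $0<\epsilon<1$, the rank-$k$ orthogonal projections of $\mathbb R^p$ have an $\epsilon$-net in operator norm of size at most $(C/\epsilon)^{k(p-k)}$ (Szarek, 1982).*

*(c) If $O$ is a Haar orthogonal matrix of size $p$ and $D\ne0$, then $\sqrt p\operatorname{tr}(OD)/\|D\|_F$ is within $C/p$ of $N(0,1)$ in total variation (Meckes, 2008).*

**Lemma D.1.** *Suppose $\gamma<1$. There are $\eta,c>0$ such that, with probability tending to one,*

$$\sum_i\|(I-P)Z_iQ\|_F^2\ge cy\nu^2$$

*for all orthogonal projections $P,Q$ of ranks $xp_1,yp_2$ with $x+y\le1$ and $|x-y|<\eta(x+y)$.*

**Proof of Lemma D.1.** For fixed $P,Q$, the left side is chi-squared with $f=r(1-x)y\nu^2$ degrees of freedom. For small $\eta$ and large $\nu$, there is a fixed $\gamma'<1$ such that

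$$x(1-x)p_1^2+y(1-y)p_2^2\le\gamma'f.$$

So the pairs of given ranks have an $\epsilon$-net of size at most $(C/\epsilon)^{\gamma'f}$.

With probability tending to one, $\max_i\|Z_i\|\le C\sqrt\nu$. On this event, moving to the net changes the square root of the left side by at most $C\epsilon\sqrt y\,\nu$, because the differences of the projections have rank at most $Cy\nu$. A violation with $c=\epsilon^2$ therefore gives a net point where the statistic is at most $C\epsilon^2f$.

Each net point does this with probability at most $(C\epsilon)^f$. For small $\epsilon$, the union bound is at most $e^{-f}$. Finally, $f\ge c\nu$, and there are $O(\nu^2)$ pairs of ranks. □

Let $\widehat\Omega_1,\widehat\Omega_2$ be the MLE precision factors computed from $Z$, and put $\widehat V_i=\widehat\Omega_1Z_i\widehat\Omega_2$. Let $A_m$ be the block-$m$ matrix obtained by evaluating $\sum_{k\le K}W(\beta_k)$ at $S$. Put $V_i^K=(r/\Lambda)A_1Z_iA_2$.

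**Lemma D.2.** *Suppose $\gamma<1$. For every small $\epsilon>0$ and every sufficiently large fixed $K$, with probability tending to one,*

$$\nu^{-2}\sum_i\|\widehat V_i-V_i^K\|_F^2\le C\sqrt\epsilon.$$

**Proof of Lemma D.2.** By Proposition A.1 and Lemma B.4, we may assume that $cI\preceq A_m\preceq CI$, and that $G_i=(\Lambda\nu)^{-1/2}A_1^{1/2}Z_iA_2^{1/2}$ satisfies

$$\Big\|\frac{p_1}\nu\sum_iG_iG_i^\intercal-I\Big\|\le\epsilon,\qquad\Big\|\frac{p_2}\nu\sum_iG_i^\intercal G_i-I\Big\|\le\epsilon.$$

Write $\widehat\Omega_1=(r/\Lambda)A_1^{1/2}B_1A_1^{1/2}$ and $\widehat\Omega_2=A_2^{1/2}B_2A_2^{1/2}$. The likelihood equations become

$$B_1^{-1}=\frac{p_1}\nu\sum_iG_iB_2G_i^\intercal,\qquad B_2^{-1}=\frac{p_2}\nu\sum_iG_i^\intercal B_1G_i.$$

Work in eigenbases of $B_1,B_2$, with eigenvalues $x_a,y_b$, and put $w_{ab}=\nu^{-1}\sum_i(G_i)_{ab}^2$. The row sums of $w$ lie within $(1\pm\epsilon)/p_1$, and its column sums within $(1\pm\epsilon)/p_2$. Moreover,

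$$x_a^{-1}=p_1\sum_bw_{ab}y_b,\qquad y_b^{-1}=p_2\sum_aw_{ab}x_a.\tag{D.1}$$

*Step 1: the bipartite graph with weights $w_{ab}$ has conductance at least $c$.* Take a vertex set containing fractions $x$ and $y$ of the two sides. By passing to its complement, assume $x+y\le1$.

If $|x-y|\ge\eta(x+y)$, the row and column sums show that the cut has weight at least $(\eta-\epsilon)(x+y)$.

Otherwise, the cut has weight at least $\nu^{-1}\sum_i\|(I-P)G_iQ\|_F^2$, where $P,Q$ are the corresponding projections. Let $I-P'$ and $Q'$ project onto the ranges of $A_1^{1/2}(I-P)$ and $A_2^{1/2}Q$. The ranks are unchanged, and the weight is at least $c\nu^{-2}\sum_i\|(I-P')Z_iQ'\|_F^2$. Lemma D.1 bounds this below by $c(x+y)$. The constant does not depend on $K$ or on small $\epsilon$.

Cheeger's inequality now gives, for all real $f_a,g_b$,

$$\sum_{a,b}w_{ab}(f_a-g_b)^2\ge c\min_u\{\operatorname{av}(f-u)^2+\operatorname{av}(g-u)^2\},\tag{D.2}$$

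where $\operatorname{av}$ denotes the average over the index.

*Step 2: the eigenvalues are nearly constant.* By (D.1) and Cauchy–Schwarz, $(1-\epsilon)^2x_a\le p_1\sum_bw_{ab}y_b^{-1}$. Squaring this and the second equation of (D.1) gives

$$x_a^2\le(1+C\epsilon)p_1\sum_bw_{ab}y_b^{-2},\qquad y_b^{-2}\le(1+C\epsilon)p_2\sum_aw_{ab}x_a^2.$$

Multiply these by $x_a^2$ and $y_b^{-2}$, respectively, and average. It follows that

$$\sum_{a,b}w_{ab}(x_a^2-y_b^{-2})^2\le C\epsilon(\operatorname{av}x^4+\operatorname{av}y^{-4}).$$

By (D.2), some $u>0$ satisfies $\operatorname{av}(x^2-u)^2+\operatorname{av}(y^{-2}-u)^2\le C\epsilon u^2$. Rescaling $B_1$ and $B_2$ reciprocally, we may take $u=1$.

Exchanging the modes gives $\operatorname{av}(y^2-u')^2\le C\epsilon u'^2$ for some $u'>0$. By Markov's inequality, some index $b$ has both $y_b^{-2}=1+O(\sqrt\epsilon)$ and $y_b^2/u'=1+O(\sqrt\epsilon)$. Thus $u'=1+O(\sqrt\epsilon)$, and

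$$\operatorname{av}(x-1)^4+\operatorname{av}(y-1)^4\le C\epsilon.$$

Finally, writing $x_ay_b-1=(x_a-1)y_b+(y_b-1)$ and using Cauchy–Schwarz,

$$\nu^{-2}\sum_i\|\widehat V_i-V_i^K\|_F^2\le C\sum_{a,b}w_{ab}(x_ay_b-1)^2\le C\sqrt\epsilon.\qquad\square$$

**Lemma D.3.** *Let $\theta$ be deterministic with $\|\theta\|\to\tau$.*

*(a) Suppose that the law of a random array $V$ is invariant under orthogonal transformations of each index, and that its mean squared entry is $o_P(1)$. Then $\langle\theta,V\rangle=o_P(1)$.*

*(b) Let $V$ consist of a fixed number of $p_1\times p_2$ matrices, with $p_1\asymp p_2\to\infty$. Suppose that its law is invariant under $V_i\mapsto O_1V_iO_2^\intercal$, that $\|V_i\|=O_P(\sqrt\nu)$, and that $\nu^{-2}\langle V_i,V_j\rangle\to\sigma^21\{i=j\}$ in probability. Then $\langle\theta,V\rangle\to N(0,\sigma^2\tau^2)$ in distribution.*

**Proof of Lemma D.3.** For (a), the second-moment matrix of $V$ given its Euclidean norm is scalar. Apply Chebyshev's inequality conditionally.

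For (b), insert independent Haar matrices. Then $\langle\theta,V\rangle$ has the law of $\operatorname{tr}(O_1D)$, where $D=\sum_iV_iO_2^\intercal\theta_i^\intercal$. For unit vectors $u,v$ and a fixed matrix $B$, the variable $u^\intercal O_2BO_2^\intercal v$ differs from $u^\intercal v\operatorname{tr}(B)/p_2$ by $O(\|B\|/\sqrt{p_2})$ in $L^2$. Applying this to the rows of the $\theta_i$, with $B=V_i^\intercal V_j/p_1$, gives $\|D\|_F^2/p_1\to\sigma^2\tau^2$ in probability. Now use Proposition D.1(c). □

## E Proofs of Theorems 2 and 3

**Proof of Theorem 2.** The MLE is equivariant, so Rule I is invariant. In the coordinates (2.2), it is the sign of $\langle\theta,\widehat V(Y^0\theta+Z)\rangle$. For uniformity, it suffices to treat an arbitrary sequence of signals with $\|\theta\|=\tau$.

First take the data to be $Z$. Apply Lemma D.3(b) to linear combinations of $V^K$ and $Z$. By Proposition A.1 their Gram matrices converge, and the limits are scalar by rotation invariance in $\mathbb R^r$. As $K\to\infty$, these limits are given by (B.5).

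Lemma D.2 and the conditional Chebyshev bound in the proof of Lemma D.3(a) allow us to replace $V^K$ by $\widehat V$. Hence

$$\begin{pmatrix}\langle\theta,\widehat V\rangle\\\langle\theta,Z\rangle\end{pmatrix}\to N\left(0,\ \tau^2\begin{pmatrix}1/\mathcal E&1\\1&1\end{pmatrix}\right).\tag{E.1}$$

The log likelihood ratio of $\pm\theta+Z$ against $Z$ is $\pm\langle\theta,Z\rangle-\tau^2/2$. By Le Cam's third lemma, given $Y^0=\pm1$, the statistic of Rule I converges to $N(\pm\tau^2,\tau^2/\mathcal E)$. Its error tends to $\Phi(-\tau\sqrt{\mathcal E})$. □

**Proof of Theorem 3.** Write $N_1=rp_2$.

(a) Give $(\boldsymbol\mu,\boldsymbol\alpha)$ an independent centered normal prior, and let its variance diverge with the dimensions fixed. Under any fixed proper prior on the factors, $(\widehat{\boldsymbol\mu},\widehat{\boldsymbol\alpha})$ becomes independent of $(Y^0,\mathbf R^1,\ldots,\mathbf R^N)$ in total variation. It therefore suffices to bound the Bayes error based on the residuals.

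Take $\boldsymbol\Sigma_m=I$ for $m\ge2$, and arrange the residuals as a $p_1\times N_1$ matrix. Choose $\boldsymbol\delta$ with a single nonzero entry, in the last row. Choose $\boldsymbol\Sigma_1$ so that the first $p_1-1$ rows form a standard normal matrix $G$, and the transposed last row is

$$G^\intercal b+Y^0\tau e_1+\varepsilon,\qquad\varepsilon\sim N(0,I_{N_1}).$$

The Mahalanobis distance equals $\Delta$ for every $b$. Under the prior $b\sim N(0,vI)$, the Bayes error is

$$\mathrm E\,\Phi\big(-\tau\{e_1^\intercal(I+vG^\intercal G)^{-1}e_1\}^{1/2}\big).$$

As $v\to\infty$, the expression in braces tends to the squared length of the projection of $e_1$ onto $\ker G$. Its mean is $\{1-(p_1-1)/N_1\}_+$. Jensen's inequality for the convex function $x\mapsto\Phi(-\tau\sqrt x)$ proves (a).

(b) The lower bound follows from (a). If $\gamma_1\ge1$, a coin toss attains it, so suppose $\gamma_1<1$.

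Rule II is invariant under lower triangular transformations of mode 1 and all invertible transformations of the other modes. We may therefore take every factor to be the identity. Begin again with mean-zero data, arranged as a standard normal $p_1\times N_1$ matrix $Z$.

He and Cheng (2026, Corollary 1) show that, for fixed order, all MLE factors are consistent in relative operator norm, up to scale, whenever the number of scalar observations divided by the square of the largest dimension diverges. For the subtensors of Rule II, this ratio is $r$. After rescaling, the estimated column precision matrix $B$ of $Z$ therefore satisfies $\|B-I\|=o_P(1)$.

The rule uses the statistic $\langle\theta,V\rangle$, where

$$V=N_1(ZBZ^\intercal)^{-1}ZB.$$

Let $V^0$ be the same expression with $B=I$. The singular values of $Z/\sqrt{N_1}$ are bounded above and away from zero with probability tending to one. Thus $\|V-V^0\|=o_P(\sqrt{N_1})$.

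Split the rows into the first $p_2$ and the rest. Each block of $V-V^0$ has mean squared entry $o_P(1)$. Its law is invariant under rotations of its rows, of each other mode, and of the residual index. Lemma D.3(a) gives $\langle\theta,V-V^0\rangle=o_P(1)$.

If $\gamma_1=0$, the same argument replaces $V^0$ by $Z$. If $\gamma_1>0$, then $p_1\asymp N_1\to\infty$, and

$$\frac{\langle V^0,Z\rangle}{p_1N_1}=1,\qquad\frac{\|V^0\|_F^2}{p_1N_1}=\frac1{p_1}\operatorname{tr}\Big(\frac{ZZ^\intercal}{N_1}\Big)^{-1}\to\frac1{1-\gamma_1}$$

by the Marchenko–Pastur law. Lemma D.3(b) then applies to linear combinations of $V^0$ and $Z$, viewed as single matrices.

In both cases, (E.1) holds with $V$ in place of $\widehat V$ and $1-\gamma_1$ in place of $\mathcal E$. Le Cam's third lemma completes the proof. □
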